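# Deep PoLAR: Width and Gradual Unfreezing Make Tensor Factorization by Gradient Descent Polynomial in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

PoLAR writes a low-rank update as two Stiefel factors and one unconstrained core. We study the same design with $d$ Stiefel factors on an arbitrary tree, which includes tensor-train and hierarchical Tucker adapters. The setting is the squared loss with whitened data and exact gradients. For every target of tree rank $k$ and condition number $\kappa$, we prove that Riemannian gradient descent from random initialization converges with high probability in a number of steps polynomial in $d$, $\kappa$, the factor sizes and $\log(1/\epsilon)$. The result needs width $\tilde O(dk)$ and a predetermined schedule that unfreezes one factor at a time. It tolerates an arbitrary perturbation of the target of inverse-polynomial size. Two lower bounds explain these requirements. On the Tucker tree, every schedule with stable step sizes can need $\exp(\Omega(\sqrt{d/r}))$ steps at width $r$, up to polynomial factors, while the stable rank stays near one. On a wide tensor train of polynomial size, gradient flow with a learning rate common to all factors can need exponential time, even after normalization by the squared magnitude.

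## 1 Introduction

Lion et al. (2025) observed that low-rank adapters (Hu et al., 2022) use little of their rank. Their remedy, PoLAR, separates direction from magnitude by writing $\Delta W=X\Theta Y^\top$ with orthonormal $X$ and $Y$. On matrix factorization, they proved that Riemannian gradient descent (RGD) converges globally and linearly, with a bound that improves under overparameterization.

Many adapters have more than two factors. Tensorized adapters reshape or stack updates and store them as tensor networks (see Li et al., 2026). These networks are also deep multilinear models: a tensor train is a recurrent network with bilinear transitions. It is therefore natural to ask whether the benefits of separating direction from magnitude survive depth.

The obstacle is a severe form of the collapse that motivated PoLAR. Each component of the target is seen through a product of $d$ alignments. If one component gets slightly ahead at every factor, it gets exponentially far ahead overall, and the other components stop contributing to the gradient. Global convergence then says little unless the time is controlled as a function of $d$.

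We show that this obstacle is real and that it can be removed. Our contribution has three parts.

- **Convergence polynomial in depth.** On every tree, RGD with width $\tilde O(dk)$ and gradual unfreezing learns every rank-$k$ target from exact gradients. The number of steps is polynomial in $d$, the factor sizes and the condition number. If the target is perturbed by a sufficiently small $N$, the final error is $O(\sqrt d\,\|N\|_F)$ (Theorem 1).
- **Width is necessary.** On the Tucker tree with mode sizes polynomial in $d$, no stable schedule learns a certain rank-two target in polynomially many steps unless $r=\Omega(d/\log^2d)$ (Theorem 2). For this target, the required overparameterization is thus determined up to logarithms.
- **A common learning rate can fail.** On a tensor train to which Theorem 1 applies, gradient flow with any common rate up to $1/\|\Theta\|_F^2$ needs exponential time (Theorem 3).

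**Notation.** $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor, and $\|\cdot\|$ is the Euclidean or spectral norm. $\mathsf{St}(n,r)$ is the set of $n\times r$ matrices with orthonormal columns. We write $\mathsf{sym}(M)=(M+M^\top)/2$ and $\mathsf{sr}(M)=\|M\|_F^2/\|M\|^2$. The letters $c,C$ denote positive universal constants.

### 1.1 Related Work

**Direction–magnitude decomposition.** Overparameterization can slow gradient descent exponentially on ordinary matrix factorizations (Xiong et al., 2023). Lion et al. (2025) and Wei et al. (2025, 2026) remove this slowdown with Stiefel factors. Lemma 2 below is a perturbation-tolerant form of their monotone-alignment argument.

**Optimization of tensor networks.** The closest result is by Qin et al. (2024). They analyze RGD on orthonormal tensor trains at the exact ranks and prove local linear convergence, with polynomial dependence on the order. Lemma 1 plays this local role for general trees and widths. Landscape results are available for Tucker decomposition (Frandsen and Ge, 2022) and for tree networks (Furman et al., 2026). The latter work also stresses that a benign landscape does not imply efficient learning. We know of no earlier bound for gradient descent on the factors, from random initialization, that is polynomial in the number of factors. Direct SVD-based algorithms solve the factorization problem efficiently (Oseledets, 2011; Grasedyck, 2010). As in the matrix literature, our subject is the behavior of gradient training.

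**Sketching and unfreezing.** Random tensor networks with width linear in their order preserve norms and subspaces (Ahle et al., 2020; Ma and Solomonik, 2022; Cazeaux et al., 2026). Lemma 5 is a Stiefel version of this known fact. Randomized tensor-train rounding uses such sketches explicitly (Al Daas et al., 2023). In our analysis, the untrained part of the model serves as the sketch. Gradual unfreezing from the output side is a fine-tuning heuristic of Howard and Ruder (2018).

## 2 Deep PoLAR: Architecture and Optimizer

### 2.1 Polar Decomposition on a Tree

Take a rooted tree with nodes $0,1,\dots,d$, where $0$ is the root and parents are numbered before their children. Node $v$ carries a tensor mode of size $m_v\ge1$. Each $v\ge1$ has a width $r_v$, and we put

$$n_v=m_v\prod_{j\text{ child of }v}r_j,\qquad r_v\le n_v .$$

The parameters are directions $X_v\in\mathsf{St}(n_v,r_v)$ for $v\ge1$ and a magnitude $\Theta\in\mathbb R^{n_0}$. They represent the tensor

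$$W=Q\Theta,\qquad Q=\hat X_d\cdots\hat X_1 .$$

Here $\hat X_v=X_v\otimes I$ expands the index of size $r_v$ into the mode of $v$ and the indices of its children. The map $Q$ is an isometry.

A root with two leaves gives PoLAR. A star gives the Tucker format, a path gives a tensor train, and a binary tree gives the hierarchical Tucker format. For a linear layer with whitened data, the reduction in Lion et al. (2025) turns fine-tuning into

$$\min_{X_1,\dots,X_d,\Theta}\ \tfrac12\|W-A\|_F^2. \tag{1}$$

For a tensor $B$ and $v\ge1$, the unfolding $B_{(v)}$ is the matrix whose rows are indexed by the modes in the subtree of $v$. The *tree rank* of $B$ is the largest rank of these unfoldings. We write $\underline\sigma(B)$ for the smallest nonzero singular value among them.

### 2.2 Polynomial-Time Optimization with Gradual Unfreezing

We keep the iteration of Lion et al. A unit gradient step on the core sets $\Theta=Q^\top A$. Let $G_v$ be the Euclidean gradient of (1) in $X_v$ at this core. All directions are then updated simultaneously by

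$$E_v=G_v-X_v\,\mathsf{sym}(X_v^\top G_v),\qquad X_v^+=(X_v-\eta_vE_v)(I+\eta_v^2E_v^\top E_v)^{-1/2}. \tag{2}$$

We write $\|E\|_F^2=\sum_v\|E_v\|_F^2$. Only the learning rates remain to be chosen. Let $c_s=\prod_{v>s}r_v/n_v$.

> **Algorithm 1: RGD with gradual unfreezing**
>
> **Input:** rates $h<\eta$ and a length $T$. Draw the $X_v$ independently and uniformly.
>
> For stage $s=1,\dots,d$, take $2T$ steps of (2) with:
> - $\eta_v=\eta/c_s$ for $v<s$;
> - $\eta_s=h/c_s$ for the first $T$ steps (warm-up), and $\eta_s=\eta/c_s$ afterwards;
> - $\eta_v=0$ for $v>s$.
>
> Then continue with $\eta_v=\eta$ for all $v$.

The number $c_s$ is the expected fraction of the target's energy that passes through the frozen factors. Dividing by it restores the scale of the gradient.

Two lemmas drive the analysis. The first gives a basin of linear convergence whose radius does not depend on the depth or the widths.

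**Lemma 1 (Gradient Dominance).** Consider a network with at most $d$ factors and a target $B$ with $\|B\|_F\le2$. Suppose that $\|B-B^\star\|_F\le\nu$ for some $B^\star\neq0$ with $\underline\sigma(B^\star)\ge\sigma$. If the residual $\rho=\|B-QQ^\top B\|_F$ satisfies $\rho+\nu\le\sigma/2$, then

$$\rho\le\frac2\sigma\|E\|_F+4\sqrt d\,\nu .$$

Moreover, one step of (2) with all rates equal to $\eta=1/(8d)$ gives $\rho^+\le\rho$ and

$$\rho^+\le\max\{(1-\eta\sigma^2/32)\rho,\ 8\sqrt d\,\nu\}.$$

The second lemma controls a single factor far from the optimum.

**Lemma 2 (Increasing Alignment).** Let $M=U\Lambda U^\top$, where $U$ has orthonormal columns and $\sigma^2I\preceq\Lambda\preceq4I$. Let $E$ be tangent to the Stiefel manifold at $X$, with $\|E\|_F\le4$ and $\|E+(I-XX^\top)MX\|\le\zeta$. After the update in (2) with rate $h$, the alignment $\lambda=\lambda_{\min}(U^\top XX^\top U)$ satisfies

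$$\lambda^+\ge\lambda+2h\sigma^2\lambda(1-\lambda)-2h\zeta-32h^2 .$$

**Theorem 1 (Global Convergence, Polynomial in Depth).** Let $A=A^\star+N$, where $\|A^\star\|_F=1$, $A^\star$ has tree rank at most $k$, and $\underline\sigma(A^\star)\ge1/\kappa$. Let $\delta\in(0,1)$, and suppose that every $v\ge1$ satisfies

$$r_v=n_v\qquad\text{or}\qquad r_v\ge Cd\,\big(k+\log(d/\delta)\big).$$

Put $\omega=\min_v r_v/n_v$ and $\theta=2^{-16}\omega\kappa^{-4}$, and assume $\|N\|_F\le\theta/(64\sqrt d)$. Run Algorithm 1 with

$$\eta=\frac1{8d},\qquad h=2^{-27}\omega^2\kappa^{-6}\eta,\qquad T=\Big\lceil\frac{32\kappa^2}{h}\log\frac1\theta\Big\rceil .$$

With probability at least $1-\delta$, for all $t\ge2dT$,

$$\|W_t-A\|_F\le\max\Big\{\exp\Big(-\frac{t-2dT}{1024\,d\kappa^2}\Big),\ 8\sqrt d\,\|N\|_F\Big\}.$$

On the same event, at the end of stage $s$, for every $v\le s$ and $i\le\operatorname{rank}A^\star_{(v)}$,

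$$\tfrac14\,\sigma_i(A^\star_{(v)})\le c_s^{-1/2}\,\sigma_i(W_{(v)})\le2\,\sigma_i(A^\star_{(v)}). \tag{3}$$

For $N=0$, the number of steps needed to reach error $\epsilon$ is

$$O\big(d^2\omega^{-2}\kappa^8\log(2\kappa/\omega)+d\kappa^2\log(1/\epsilon)\big).$$

The quantity $1/\omega$ is the compression ratio of a single factor. For a tensor train with modes of size $m$ and widths $r_v=\min\{n_v,r\}$, it is at most $m$, although the tensor has at least $m^d$ entries. Each step takes polynomial time when the tree has bounded degree and $A$ is given as a polynomial-size network on that tree. Inequality (3) rules out collapse at the ends of the stages: the whole spectrum is present at every released edge.

The proof shows that at most one factor distorts the target at any time. The frozen factors form a subspace embedding, so they shrink all components almost equally. The factors released earlier have converged and stay in the basin of Lemma 1. The newly released factor therefore faces nearly a principal-subspace problem, to which Lemma 2 applies. It may temporarily favor one component by a factor of order $\omega^{-1/2}$. This imbalance disappears before the next factor is released, so the $d$ imbalances never multiply.

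## 3 Collapse without Width or Unfreezing

Both lower bounds use uniform random initialization, $m_0=1$, $m_v=m$ and $r_v=r$ for $v\ge1$, and the target

$$A=u^{\otimes d}+\tau\,w^{\otimes d},\qquad u,w\in\mathbb R^m\text{ orthonormal},\quad 0<\tau\le1 .$$

After normalization, this target has tree rank two and $\kappa\le\sqrt2/\tau$.

On the star, $E_v=-(I-X_vX_v^\top)M_vX_v$, where

$$M_v=A_{(v)}\Big(\bigotimes_{j\ne v}X_jX_j^\top\Big)A_{(v)}^\top .$$

Call a schedule *stable* if $0\le\eta_v\le1/\|M_v\|$ at every step. This is the usual inverse-smoothness restriction, applied to each factor. The rates may depend on the target and on the entire trajectory. Algorithm 1 is stable on the event of Theorem 1.

**Theorem 2 (Narrow Networks Collapse).** Consider the star with $d\ge C$ leaves, $2\le r\le m/2$ and $\tau=1$. With probability at least $0.9$, every stable schedule satisfies

$$\|W_t-A\|_F\ge\tfrac12,\qquad \mathsf{sr}\big((W_t)_{(v)}\big)\le1+32\,e^{-c\sqrt{d/r}}$$

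for all $v$ and all $1\le t\le e^{c\sqrt{d/r}}/(Cd^3m)$.

Every unfolding of this target has stable rank two, and width two represents it exactly. Yet for $m$ polynomial in $d$, polynomially many stable steps require $r=\Omega(d/\log^2d)$. Theorem 1 shows that $r=O(d\log d)$ suffices.

**Theorem 3 (A Common Rate Fails).** Consider the tensor train with $d\ge C$, $r\ge Cd$, $m\ge r^{24}$ and $\tau=m^{-2}$. With probability at least $0.9$, every flow

$$\dot X_v=-\eta(t)E_v,\qquad 0\le\eta(t)\le1/\|\Theta(t)\|_F^2,$$

satisfies $\|W(t)-A\|_F\ge\tau/2$ for all $t\le m^{d/16}$.

Take $r=\lceil Cd\log d\rceil$ and $m=r^{24}$. The network then has polynomial size, and Algorithm 1 brings the error below $\tau/2$ in polynomially many steps. Its rates also stay below $1/\|\Theta\|_F^2$. Compensating for small gradients is therefore not enough: it also matters which factors move when.

## 4 Conclusion and Future Work

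On whitened problems with well-conditioned targets, polar-decomposed tensor networks of any depth can be trained in polynomially many steps. Overparameterization matters much more here than for matrices, since on the Tucker tree it separates polynomial from superpolynomial time.

Three questions remain. Can the condition on the smallest singular value be removed? Does Theorem 2 extend to trees of bounded degree? Does Theorem 1 hold for retraction-free updates?

# Supplementary Material

## A Limitations

The results concern objective (1) with exact gradients. Early gradients can be exponentially small in $d$, and the learning rates are correspondingly large, although no factor moves by more than $1/(2d)$ in a step on the event of Theorem 1. We do not claim that these gradients can be estimated from polynomially many random examples. Theorem 2 is restricted to the star and to stable steps, and Theorem 3 to continuous time. Exponents and constants are not optimized, and we report no experiments.

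## B Useful Facts

**Lemma 3 (Retraction).** For tangent $E$, let $R_X(E)=(X-E)(I+E^\top E)^{-1/2}$. Then $R_X$ is $1$-Lipschitz in Frobenius norm, and $\|R_X(E)-(X-E)\|_F\le\frac12\|E\|_F^2$.

*Proof.* We have $(X-E)^\top(X-E)=I+E^\top E\succeq I$. Hence $R_X(E)$ is the projection of $X-E$ onto the convex unit ball of the spectral norm, which proves the first claim. The second follows from $X-E=R_X(E)(I+E^\top E)^{1/2}$. ∎

For a target $B$, let $L_v$ be the Euclidean gradient of $\frac12\|Q^\top B\|_F^2$ in $X_v$. On the constraint set,

$$\tfrac12\|Q\Theta-B\|_F^2=\tfrac12\|\Theta\|_F^2-\langle\Theta,Q^\top B\rangle+\tfrac12\|B\|_F^2 .$$

Thus at $\Theta=Q^\top B$, the matrix $-E_v$ is the tangent projection of $L_v$. All factors are contractions, so

$$\|E_v\|_F\le\|L_v\|_F\le\|B\|_F^2. \tag{4}$$

**Lemma 4 (Descent).** If $\|B\|_F\le2$, a step with common rate $\eta=1/(8d)$ gives $(\rho^+)^2\le\rho^2-\eta\|E\|_F^2$.

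*Proof.* Put $\Delta_v=X_v^+-X_v$. Telescoping twice shows that $\Theta^+-\Theta$ differs from its part linear in the $\Delta_v$ by at most $\|B\|_F\sum_{j<v}\|\Delta_j\|\|\Delta_v\|$. By Lemma 3 and (4),

$$\begin{aligned}\|\Theta^+\|_F^2-\|\Theta\|_F^2&\ge2\sum_v\langle L_v,\Delta_v\rangle-\|B\|_F^2\Big(\sum_v\|\Delta_v\|\Big)^2\\&\ge\big(2\eta-(d+1)\|B\|_F^2\eta^2\big)\|E\|_F^2\ \ge\ \eta\|E\|_F^2 .\end{aligned}$$

Finally, $\rho^2=\|B\|_F^2-\|\Theta\|_F^2$. ∎

**Lemma 5 (Random Factors Embed Subspaces).** Let $S$ be a composition of at most $d$ maps $\sqrt{n_v/r_v}\,\hat X_v^\top$ with independent uniform $X_v$. Suppose that each has $r_v=n_v$ or $r_v\ge R$, where $R\ge40d$. On a fixed subspace of dimension $k$,

$$\tfrac12\|x\|^2\le\|Sx\|^2\le\tfrac32\|x\|^2$$

holds for all $x$, except with probability at most $2\cdot9^ke^{-cR/d}$.

*Proof.* Fix a unit vector $x$ and condition on the factors already applied. The next factor multiplies the squared norm by $Z=\frac nr\operatorname{Tr}(XX^\top\varrho)$, for some positive semidefinite $\varrho$ of trace one. If $r=n$, then $Z=1$. Otherwise $Z$ is a convex combination of variables distributed as $\frac nr\mathrm{Beta}(\frac r2,\frac{n-r}2)$.

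Multiplying such a variable by an independent $\chi_n^2/n$ gives $\chi_r^2/r$. Two applications of Jensen's inequality therefore give, for integers $1\le q\le r/4$,

$$\mathbb EZ^{q}\le\prod_{j=0}^{q-1}(1+2j/r),\qquad \mathbb EZ^{-q}\le\prod_{j=1}^{q}(1-2j/r)^{-1}.$$

Both products are at most $e^{4q^2/r}$, so $\mathbb E\|Sx\|^{\pm2q}\le e^{4dq^2/R}$. With $q=\lfloor R/(40d)\rfloor$, Markov's inequality gives $|\log\|Sx\|^2|\le1/5$ except with probability $2e^{-q/10}$. In that case $|\|Sx\|^2-1|\le1/4$.

Take a union bound over a $1/4$-net of the unit sphere with at most $9^k$ points. The norm of a quadratic form is at most twice its largest absolute value on this net. ∎

## C Proofs for the Upper Bound

### C.1 Proof of Lemma 1

Define the subtree isometries recursively by $\bar Q_v=I_{m_v}\otimes\bigotimes_{j\text{ child of }v}Q_j$ and $Q_v=\bar Q_vX_v$. Let

$$D_v=\bar Q_v(I-X_vX_v^\top)\bar Q_v^\top ,$$

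which is an orthogonal projector. The Euclidean gradient is $G_v=\bar Q_v^\top(W-B)_{(v)}W_{(v)}^\top Q_v$. The columns of $W_{(v)}$ lie in the range of $Q_v$, so $D_vW_{(v)}=0$ and

$$\|E_v\|_F\ge\|(I-X_vX_v^\top)G_v\|_F=\|D_vB_{(v)}W_{(v)}^\top\|_F .$$

Write the compact SVD $B^\star_{(v)}=U\Sigma V^\top$. Since $\|W-B^\star\|_F\le\sigma/2$, we have $W_{(v)}^\top U\Sigma^{-1}=V+F$ with $\|F\|\le1/2$. Multiplying on the right by $U\Sigma^{-1}$ gives

$$\frac{\|E_v\|_F}{\sigma}\ge\|D_vU\Sigma(I+V^\top F)\|_F-\tfrac32\nu\ge\tfrac12\|D_vB^\star_{(v)}\|_F-\tfrac32\nu. \tag{5}$$

Next we use the standard telescoping bound for tree truncation. Apply the transposed factors to $B^\star$ in decreasing order of their indices. When $\hat X_v^\top$ is applied, all descendants of $v$ have been contracted. The other contractions already applied act outside the subtree of $v$. The squared norm lost at this step is therefore at most $\|D_vB^\star_{(v)}\|_F^2$, and so

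$$\|(I-QQ^\top)B^\star\|_F^2\le\sum_v\|D_vB^\star_{(v)}\|_F^2 .$$

Together with (5), this gives $\rho\le\frac2\sigma\|E\|_F+3\sqrt d\,\nu+\nu$, which proves the first claim. If $\rho\ge8\sqrt d\,\nu$, it follows that $\|E\|_F\ge\sigma\rho/4$. Lemma 4 now gives the remaining claims. ∎

### C.2 Proof of Lemma 2

By Lemma 3, $\Delta=X^+-X$ is within $h\zeta+8h^2$ of $h(I-XX^\top)MX$ in spectral norm. Let $P=U^\top XX^\top U$. Since $X^+X^{+\top}\succeq XX^\top+\Delta X^\top+X\Delta^\top$,

$$P^+\succeq P+h\big[(I-P)\Lambda P+P\Lambda(I-P)\big]-(2h\zeta+16h^2)I .$$

Put $P'=P-\lambda I$ and $H=((1-\lambda)I-P)\Lambda$. Then $0\preceq P'\preceq I$ and $\|H\|\le4$. The bracket above equals $2\lambda(1-\lambda)\Lambda+HP'+P'H^\top$. The claim follows from

$$P'+h(HP'+P'H^\top)=(I+hH)P'(I+hH)^\top-h^2HP'H^\top\succeq-16h^2I. \qquad∎$$

### C.3 Initialization

Using the initial factors, define

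$$S_s=c_s^{-1/2}\hat X_{s+1}^\top\cdots\hat X_d^\top,\qquad B_s=S_sA,\qquad B_s^\star=S_sA^\star .$$

The nodes $0,\dots,s$ form a network in which the indices of frozen children are treated as tensor modes. During stage $s$, the core equals $\sqrt{c_s}\,\hat X_1^\top\cdots\hat X_s^\top B_s$. The gradients are quadratic in the target. Hence stage $s$ is exactly RGD on this smaller network, with target $B_s$ and rates $\eta$ and $h$.

Let $U_s$ be an orthonormal basis of the column space of $(B_s^\star)_{(s)}$. Set $\sigma=1/(2\kappa)$ and $\nu=2\|N\|_F$.

**Lemma 6.** With probability at least $1-\delta$, the following hold for all $1\le v\le s\le d$.

1. $\|B_s^\star\|_F^2\le3/2$, $\|B_s-B_s^\star\|_F\le\nu$, and $\|B_s\|_F\le2$.
2. Each singular value of $(B_s^\star)_{(v)}$ is between $1/2$ and $3/2$ times the corresponding singular value of $A^\star_{(v)}$. In particular, $\underline\sigma(B_s^\star)\ge\sigma$.
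3. At initialization, $\lambda_{\min}(U_s^\top X_sX_s^\top U_s)\ge\omega/2$.

*Proof.* For item 1, apply Lemma 5 to the lines spanned by $A^\star$ and $N$.

For item 2, write $(B_s^\star)_{(v)}=S^{\rm in}A^\star_{(v)}(S^{\rm out})^\top$. The two maps collect the frozen factors inside and outside the subtree of $v$. Apply Lemma 5 to the column and row spaces of $A^\star_{(v)}$.

For item 3, $U_s$ is independent of the initial $X_s$, so Lemma 5 applies conditionally with one factor. There are at most $5d^2$ events, and the width assumption makes their total failure probability at most $\delta$. ∎

### C.4 Dynamics of One Stage

Work on the event of Lemma 6. Set $\mu=\omega\sigma^2/128$ and $\bar\sigma=\sigma\sqrt{\omega/2}$. The parameters of Theorem 1 satisfy

$$\theta=\frac{\mu\sigma^2}{32},\qquad h=\frac{\eta\bar\sigma^2\theta}{256},\qquad \nu\le\frac\theta{32\sqrt d},\qquad T\ge\frac8{h\sigma^2}\log\frac1\theta .$$

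Fix a stage $s$. Write $X=X_s$, $B=B_s$, $B^\star=B_s^\star$, $U=U_s$ and $Q'=\hat X_{s-1}\cdots\hat X_1$. We track

$$\lambda=\lambda_{\min}(U^\top XX^\top U),\qquad e=\|(I-Q'Q'^\top)\hat X^\top B\|_F .$$

Thus $e$ is the residual of the earlier factors on the moving target $\hat X^\top B$. It is zero when $s=1$. The residual $\rho$ of all $s$ factors on $B$ satisfies

$$\rho^2=e^2+\|(I-\hat X\hat X^\top)B\|_F^2. \tag{6}$$

**Lemma 7.** If $e\le\theta$ at the start of stage $s$, then $\rho\le\theta$ at its end.

*Proof.* We first show that $e\le\theta$ and $\lambda\ge\omega/2$ throughout the warm-up. Both hold at its start. Suppose that they hold at some step.

*The earlier factors track their target.* In any unfolding of $B^\star$ at $v<s$, the singular vectors on the side containing mode $s$ lie in the range of $U\otimes I$. On that range, $X^\top\otimes I$ has smallest singular value $\sqrt\lambda$. Hence $\underline\sigma(\hat X^\top B^\star)\ge\bar\sigma$.

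Since $e+\nu\le2\theta\le\bar\sigma/2$, Lemma 1 applies. The updated factors $X_1,\dots,X_{s-1}$ have residual at most $(1-\eta\bar\sigma^2/32)\theta$ on the old target. By (4) and Lemma 3, $X$ moves by at most $4h$. The target therefore moves by at most $8h=\eta\bar\sigma^2\theta/32$, and $e^+\le\theta$.

*The new factor aligns.* As functions of an arbitrary matrix $X$,

$$\|Q'^\top\hat X^\top B\|_F^2=\|\hat X^\top B\|_F^2-e^2 .$$

The gradient of $e^2/2$ in $X$ has Frobenius norm at most $2e$. With $M=B^\star_{(s)}B^{\star\top}_{(s)}$, we also have $\|B_{(s)}B_{(s)}^\top-M\|_F\le4\nu$. Projecting onto the tangent space gives

$$\|E_s+(I-XX^\top)MX\|_F\le2\theta+4\nu .$$

Lemma 2, together with $4\theta+8\nu+32h\le5\theta$, yields

$$\lambda^+\ge\lambda+2h\sigma^2\lambda(1-\lambda)-h\mu\sigma^2/4 .$$

If $\mu\le\lambda\le1-\mu$, then $\lambda(1-\lambda)\ge\mu/2$, and therefore

$$\lambda^+\ge\lambda+h\sigma^2\lambda(1-\lambda). \tag{7}$$

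If $\lambda>1-\mu$, then $\lambda^+\ge1-2\mu$. In both cases $\lambda^+\ge\omega/2$, which closes the induction. The same two cases show that $\lambda\ge1-2\mu$ persists once it is reached.

*End of the warm-up.* By (7), $\lambda$ grows by a factor of at least $1+h\sigma^2/2$ per step until it reaches $1/2$. After that, $1-\lambda$ is multiplied by at most $1-h\sigma^2/2$ per step until it reaches $2\mu$. So $\lambda\ge1-2\mu$ after $T$ steps. By (6),

$$\rho+\nu\le\theta+2\sqrt{2\mu}+2\nu\le\sigma/2 .$$

*Second half of the stage.* All $s$ factors now have rate $\eta$, and Lemma 1 applies at every step. After $T$ more steps,

$$\rho\le\max\{\exp(-\eta\sigma^2T/32),\ 8\sqrt d\,\nu\}\le\theta. \qquad∎$$

### C.5 Proof of Theorem 1

Stage $1$ starts with $e=0$. At the start of stage $s+1$,

$$\hat X_{s+1}^\top B_{s+1}=\sqrt{r_{s+1}/n_{s+1}}\;B_s ,$$

so its initial $e$ is at most the final $\rho$ of stage $s$. By induction, Lemma 7 applies to every stage. Since $B_d=A$, we get $\|W_{2dT}-A\|_F\le\theta$. Lemma 1, now with $\nu=\|N\|_F$, gives the stated rate because $\eta\sigma^2/32=1/(1024d\kappa^2)$.

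At the end of stage $s$, we have $W=\sqrt{c_s}\,\hat X_d\cdots\hat X_{s+1}W'$ with $\|W'-B_s^\star\|_F\le2\theta\le1/(4\kappa)$. The frozen factors act isometrically on the two sides of each unfolding at $v\le s$. Weyl's inequality and Lemma 6 then give (3). ∎

## D Proofs for the Lower Bounds

### D.1 Proof of Theorem 2

Let $a_v=\|X_v^\top u\|$ and $b_v=\|X_v^\top w\|$. Define

$$\xi=\prod_j\frac{b_j}{a_j},\qquad \xi_v=\prod_{j\ne v}\frac{b_j}{a_j}.$$

**Initialization.** For one factor, put $\alpha=ma_v^2/r$, $\beta=mb_v^2/r$ and $Y=\log(\alpha/\beta)$. The variable $Y$ is symmetric. We can realize $\log\alpha$ as $\log(\chi_r^2/r)-\log(\chi_m^2/m)$. The standard bound $\|\log(\chi_j^2/j)\|_{L^4}\le C/\sqrt j$ gives $\|Y\|_{L^4}\le C/\sqrt r$.

The diagonal entries of $X_vX_v^\top$ are exchangeable and have constant sum, so $\operatorname{Cov}(\alpha,\beta)\le0$. Also,

$$\operatorname{Var}\alpha=\frac{2(m-r)}{r(m+2)}\ge\frac2{3r}.$$

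Using $|\alpha-\beta|\le|Y|(\alpha+\beta)/2$, Hölder's inequality and $\|\alpha\|_{L^6}\le C$, we obtain

$$r^{-1/2}\le\|\alpha-\beta\|_{L^2}\le C\|Y\|_{L^3}\le C\|Y\|_{L^2}^{1/3}\|Y\|_{L^4}^{2/3}.$$

Hence $\|Y\|_{L^2}\ge c/\sqrt r$. The Berry–Esseen theorem now gives $|\log\xi|\ge c\sqrt{d/r}$ with probability at least $0.95$. Exchanging $u$ and $w$ if necessary, the initial value satisfies $\xi^0\le e^{-c\sqrt{d/r}}$.

A coordinate of a uniform unit vector in $\mathbb R^m$ has absolute value at most $x$ with probability at most $x\sqrt m$. So with probability at least $0.95$, all initial $a_v$ and $b_v$ are at least $\ell=1/(40d\sqrt m)$.

**One step.** If $\xi_v\le1$, then

$$M_v=\Big(\prod_{j\ne v}a_j^2\Big)(uu^\top+\Delta),\qquad\|\Delta\|_F\le2\xi_v .$$

Stability gives $g:=\eta_v\prod_{j\ne v}a_j^2=\eta_v\,u^\top M_vu\le1$.

Suppose first that $\Delta=0$. Let $x$ be the unit vector along $X_vX_v^\top u$, at angle $\phi$ from $u$. The update rotates $x$ toward $u$ by $\arctan(g\sin\phi\cos\phi)\le\phi$. It fixes the orthogonal complement of $x$ in the range of $X_v$. Thus $a_v$ does not decrease and, since $w\perp u$, $b_v$ does not increase. For general $\Delta$, Lemma 3 gives

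$$a_v^+\ge a_v-2\xi_v,\qquad b_v^+\le b_v+2\xi_v. \tag{8}$$

**Trapping.** Let $T_0=\ell^2/(16d\xi^0)$. We may assume $T_0\ge1$, since the claim is otherwise empty. Suppose that so far no $a_v$ has fallen and no $b_v$ has risen by more than $\ell/(2d)$. Then $\xi\le4\xi^0$ and $\xi_v\le4\xi^0/\ell\le1$. By (8) and induction, this situation persists for all $t\le T_0$. In particular $\xi\le1/4$ during this time.

The iterate $W$ is a sum of two product tensors, of norms $\prod a_v$ and $\prod b_v$. Therefore

$$\mathsf{sr}(W_{(v)})\le\Big(\frac{1+\xi}{1-\xi}\Big)^2\le1+8\xi\le1+32\xi^0 .$$

Moreover, $\|W-A\|_F\ge1-\langle W,w^{\otimes d}\rangle\ge1-\sqrt2\prod b_v\ge1/2$. ∎

### D.2 Proof of Theorem 3

Define the slices $P_v=(u^\top\otimes I)X_v$ and $R_v=(w^\top\otimes I)X_v$. They are $r\times r$ matrices, except that they are row vectors for $v=d$. Then

$$\Theta=a+\tau b,\qquad a=(P_d\cdots P_1)^\top,\qquad b=(R_d\cdots R_1)^\top .$$

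Let $y=\|\Theta\|$, and let $\ell$ be arc length, so that $\dot\ell=\eta\|E\|_F$. Along the flow $y\dot y=\|E\|_F\,\dot\ell$, so $y$ is nondecreasing. We measure the influence of the weak component by

$$\beta=\tau\max_v\|R_d\cdots R_{v+1}\|\,\|R_{v-1}\cdots R_1\|\ \ge\ \tau\|b\| .$$

The gradient has the form $L_v=z_vg_v^\top+L_v'$, where $z_v=u\otimes(P_d\cdots P_{v+1})^\top$ and $\langle X_v^\top z_v,g_v\rangle=\langle\Theta,a\rangle$. The matrix $L_v'$ has rank at most one, is supported on the $w$-slice, and has norm at most $y\beta$.

**Step 1: the trajectory is short.** Suppose that $\beta\le\varepsilon y$ on a time interval, where $\varepsilon\le1/m$. Let $\phi_v$ be the angle between $z_v$ and the range of $X_v$. Then $\|a\|=\prod\cos\phi_v$, and

$$\|E_v\|_F\ge\|(I-X_vX_v^\top)L_v\|_F\ge\langle\Theta,a\rangle\tan\phi_v-y\beta\ge y^2\big(\tfrac12\tan\phi_v-\varepsilon\big).$$

Put $x=((1+\varepsilon)y)^{1/d}\ge\|a\|^{1/d}$. The AM–GM inequality gives $\sum_v\tan^2\phi_v\ge d(x^{-2}-1)$. While $x^{-2}\ge1+16\varepsilon^2$, we therefore have

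$$\|E\|_F\ge\tfrac14y^2\sqrt{d(x^{-2}-1)},\qquad \dot\ell\le\frac{4\sqrt d\,\dot x}{\sqrt{1-x^2}}. \tag{9}$$

Once $x^{-2}<1+16\varepsilon^2$, we have $1-3\varepsilon\le y^2\le1+3\varepsilon$ and $\eta\le2$. By Cauchy–Schwarz, the further length travelled in time $t$ is at most $\sqrt{6\varepsilon t}$. The total length on an interval of duration $t$ is thus at most

$$2\pi\sqrt d+\sqrt{6\varepsilon t}. \tag{10}$$

**Step 2: dynamics of the slices.** Let $S_v=\eta\,\mathsf{sym}(X_v^\top L_v)$, and let $\Omega_v$ be the part of $X_v$ orthogonal to both slices. Then

$$\dot R_v=F_v-R_vS_v,\qquad\dot\Omega_v=-\Omega_vS_v,\qquad\|F_v\|\le\eta y\beta. \tag{11}$$

To bound $S_v$, take $0\preceq\Sigma\preceq I$. Inserting $\Sigma$ on the edge between $v$ and $v-1$ gives

$$\langle L_v,X_v\Sigma\rangle=\langle L_{v-1},(I\otimes\Sigma)X_{v-1}\rangle .$$

The matrix $(I-X_{v-1}X_{v-1}^\top)L_{v-1}$ has rank at most two, so its nuclear norm is at most $\sqrt2\|E_{v-1}\|_F$. The right side is therefore within this amount of $\langle L_{v-1},X_{v-1}\Sigma'\rangle$, where $\Sigma'=X_{v-1}^\top(I\otimes\Sigma)X_{v-1}$ again lies between $0$ and $I$. Iterating up to the root ends with a number in $[0,y^2]$. Hence

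$$-\sqrt{2d}\,\dot\ell\,I\preceq S_v\preceq(\eta y^2+\sqrt{2d}\,\dot\ell)\,I. \tag{12}$$

**Step 3: initialization.** Put $\tilde R_v=\sqrt m\,R_v$ and $K=5d\sqrt r\le m^{1/16}$. We have $\mathbb E\|\tilde R_j\cdots\tilde R_i\|_F^2=r$ for $i\le j$, and $\mathbb E\,m\|P_v\|_F^2=r$. By Markov's inequality and Lemma 5, with probability at least $0.9$ the initial factors satisfy

$$\|\tilde R_j\cdots\tilde R_i\|\le K\ \ (i\le j),\qquad\|P_v\|\le K/\sqrt m,\qquad\|a\|\ge m^{-d/2}.$$

Consequently $y\ge\frac12m^{-d/2}$ at all times.

**Step 4: the early phase.** Let $t_1$ be the first time at which $y\ge m^{-d/4}$, possibly infinite. We claim that until $t_1$,

$$\|\tilde R_v-\tilde R_v(0)\|\le1/(dK)\qquad\text{for all }v. \tag{13}$$

While (13) holds, expanding around the initial factors bounds every consecutive product of the $\tilde R_v$ by $K(1+1/d)^d\le3K$. Hence $\beta/y\le18K^2m^{-3/2}\le1/m$. Applying (9) with $\varepsilon=1/m$ gives $\|E\|_F\ge y^2$ and $\ell\le C\sqrt d\,m^{-1/4}$. By (11) and (12),

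$$\|\tilde R_v-\tilde R_v(0)\|\le C\sqrt d\,K\ell\le CdKm^{-1/4}<1/(dK).$$

The last inequality uses $d^2K^2\le r^5$ and $m^{1/4}\ge r^6$. Continuity proves (13). In particular, $\|R_v\|\le2m^{-7/16}$ until $t_1$. If $t_1$ is finite, then also $\|P_v(t_1)\|\le K/\sqrt m+\ell(t_1)\le1/2$, and so $\sigma_{\min}(\Omega_v(t_1))\ge1/2$.

**Step 5: the late phase.** We claim that $\|R_v\|\le m^{-3/8}$ for all $v$ and all $t_1\le t\le m^{d/16}$. While this holds, $\beta\le m^{-3d/8}$, so $\beta/y\le\varepsilon:=m^{-d/8}$. By (10), the length travelled since $t_1$ is at most $2\pi\sqrt d+1$.

Let $\Gamma(s,t)$ solve $\partial_t\Gamma=-\Gamma S_v(t)$ with $\Gamma(s,s)=I$. By (12), $\|\Gamma(s,t)\|\le e^{11d}$. The identity $\Omega_v(t)=\Omega_v(t_1)\Gamma(t_1,t)$ gives the sharper bound $\|\Gamma(t_1,t)\|\le2$. Since $\eta\le1/y^2$, we also have $\|F_v\|\le\varepsilon$. Variation of constants in (11) yields

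$$\|R_v(t)\|\le4m^{-7/16}+e^{11d}\,m^{d/16}\,m^{-d/8}<m^{-3/8},$$

provided that the constant $C$ in the theorem is large enough. Continuity proves the claim.

In both phases $\|b\|\le m^{-3d/8}\le\tau/4$. Therefore

$$\|W-A\|_F\ge\tau-\langle W,w^{\otimes d}\rangle\ge\tau-\sqrt2\,\|b\|\ge\tau/2. \qquad∎$$
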